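# Optimal Dimension-Free Concentration for Matrix Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret analyses of linear bandits often need a lower bound on the minimum eigenvalue of a sum of adapted matrices. Kim, Kim and Paik (2021) showed that a regularization of order $\sqrt t$, free of the dimension $d$, suffices when the summands are bounded in Frobenius norm. We determine how far this result can be improved. For every unitarily invariant norm, we find the smallest valid regularization up to an absolute constant. The dimension-free $\sqrt t$ rate holds exactly when $\sum_k 1/(k\nu(k)^2)<\infty$, where $\nu(k)$ is the norm of a rank-$k$ projection.

We then replace the norm by deterministic matrix bounds, as in the matrix Azuma inequality. For every variance spectrum $v_1\ge\dots\ge v_d$, the worst-case deviation has order $\max_n(\sum_{k\le n}L(v_k,v_n)/k)^{1/2}$, where $L$ is the logarithmic mean. An explicit tensor construction shows that diagonal matrices are not the worst case. Noncommuting martingales can exceed all diagonal ones by a factor of order $\sqrt{\log\log\log d}$, and by no more.

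## 1 Introduction

In a linear contextual bandit, the learner estimates a parameter from data that arrive one round at a time. The estimation error is governed by the minimum eigenvalue of a regularized sum of random matrices. Each summand may depend on the past, so controlling this eigenvalue is a problem about matrix martingales. The standard inequalities for it carry a factor of the dimension $d$.

Kim, Kim and Paik (2021, Lemma 6) remove this factor in their study of doubly robust Thompson sampling. Let $P(1),\dots,P(t)$ be adapted symmetric matrices with $\lambda_{\min}(\mathbb E[P(\tau)\mid\mathcal F_{\tau-1}])\ge\phi^2>0$. If $\|P(\tau)\|_F\le1$, then $\lambda=4\sqrt{2t\log(4/\delta)}$ gives

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{\tau=1}^tP(\tau)+\lambda I\Big)\ge\phi^2t\Big)\ge1-\delta. \tag{1}$$

The Frobenius bound forces the $k$th singular value below $k^{-1/2}$. A spectral norm bound forces no decay and costs $\sqrt{\log d}$. We ask how much decay is needed, and what each slower decay costs.

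The answer depends on how the decay is imposed. In each of three settings, the worst-case deviation of a martingale with increments $D_\tau$ has order

$$\max_{n\le d}\Big(\sum_{k=1}^n\frac{\mathfrak m(v_k,v_n)}{k}\Big)^{1/2} \tag{2}$$

for a suitable mean $\mathfrak m$ (see Table 1).

**Table 1.** Worst-case deviations. Here $s_k$ is the $k$th singular value, the $V_\tau$ are deterministic with $\sum_\tau V_\tau\preceq\mathrm{diag}(v)$, and $H_k=\sum_{j\le k}1/j$.

| Increments | Mean in (2) | Order for $v_k=1/H_k$ | Source |
|---|---|---|---|
| diagonal, $D_\tau^2\preceq V_\tau$ | minimum | $1$ | union bound |
| $D_\tau^2\preceq V_\tau$ | logarithmic mean | $\sqrt{\log\log\log d}$ | Theorem 2 |
| $s_k(D_\tau)^2\le v_k/t$ | maximum | $\sqrt{\log\log d}$ | Theorem 3 |

We make three contributions.

- We find the smallest $\lambda$ in (1), up to an absolute constant, for every unitarily invariant norm, dimension and horizon (Theorem 1).
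- We find the optimal form of the matrix Azuma inequality for every variance spectrum (Theorem 2). Its lower bound cannot in general be attained by diagonal matrices.
- We prove an explicit bound under singular value constraints and identify its sharp leading constant, $\sqrt2$ (Theorem 3).

Complete proofs are given in the appendices.

## 2 Related works

The proof of (1) reduces a Hilbert space martingale to two dimensions, an idea that goes back to Kallenberg and Sztencel (1991). Smoothness of the norm extends such bounds to Schatten $p$-norms (Pinelis, 1994; Juditsky and Nemirovski, 2008). These results give sufficient conditions on the norm. Theorem 1 gives a necessary and sufficient one.

The matrix Azuma inequality of Tropp (2012, Theorem 7.1) bounds the deviation by order $\sqrt{v_1\log d}$. Hsu, Kakade and Zhang (2012), Minsker (2017), and Martinez-Taboada and Ramdas (2026) replace $d$ by trace quantities such as the intrinsic dimension $\sum_kv_k/v_1$. The distributional inequalities of Jiao, Sukochev, Wu and Zanin (2021) involve the sum $\sum_k\sqrt{v_k}/k$. For $v_k=1/H_k$, all of these quantities give order $\sqrt{\log d}$. Tropp (2026) compares a martingale with a Gaussian reference model, which uses information beyond the variance spectrum. To our knowledge, no earlier martingale bound is matched by an example for every spectrum.

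Our proofs use several known devices.

- Deriving tail bounds from pathwise regret inequalities follows Rakhlin and Sridharan (2017). Kwon and Perchet (2016) treat regret for sparse gains.
- Shifted entropies appear in Bubeck et al. (2018), and a related matrix regularizer appears in Ghai, Hazan and Singer (2020).
- Section 3.2 is a weighted form of the tree construction of Ben-David, Pál and Shalev-Shwartz (2009).
- The subset-indexed matrices of Section 3.3 are relatives of Kikuchi matrices (Wein, El Alaoui and Moore, 2019).
- Doubly exponential blocks are used by Latała, van Handel and Youssef (2018) for matrices with independent entries.
- We also use Tropp's symmetrization, the trace argument of Hsu, Kakade and Zhang, and a mixed quadratic variation in the style of Delyon (2009).

## 3 Proposed constructions

### 3.1 Settings and assumptions

Let $D_1,\dots,D_t$ be symmetric $d\times d$ martingale differences, with partial sums $S_\tau$ and total $S=S_t$. We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\asymp$ for equality up to absolute constants. Fix $v_1\ge\dots\ge v_d>0$. We study two assumptions separately.

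**Assumption 1. Bounded singular values.** Almost surely, $s_k(D_\tau)^2\le v_k/t$ for all $k$ and $\tau$.

**Assumption 2. Deterministic matrix bounds.** Almost surely, $D_\tau^2\preceq V_\tau$, where the $V_\tau$ are deterministic and $\sum_\tau V_\tau\preceq\mathrm{diag}(v)$.

A norm bound leads to Assumption 1, while Assumption 2 is the hypothesis of the matrix Azuma inequality. For an adapted sequence $Z_\tau$, put

$$[Z]=\tfrac12\sum_\tau\big(Z_\tau+\mathbb E[Z_\tau\mid\mathcal F_{\tau-1}]\big).$$

Assumption 2 implies $[D^2]\preceq\mathrm{diag}(v)$.

Let $L(x,y)=(x-y)/\log(x/y)$, with $L(x,x)=x$. The three instances of (2) are

$$\Theta^2=\max_nv_nH_n,\qquad\Lambda^2=\max_n\sum_{k\le n}\frac{L(v_k,v_n)}k,\qquad\Gamma^2=\sum_{k\le d}\frac{v_k}k.$$

They satisfy $\sqrt{v_1}\le\Theta\le\Lambda\le\Gamma$. All signs $\varepsilon$ below are independent and uniform on $\{\pm1\}$.

### 3.2 Elimination martingale

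Let $2^m\le d$, and fix step sizes $c_i\ge0$ and lengths $t_i$. We run stages $i=m,\dots,1$.

Stage $i$ starts with $2^i$ active coordinates, split into two halves. In each of its $t_i$ rounds, we draw a sign $\varepsilon$. The increment is diagonal, with $c_i\varepsilon$ on the first half, $-c_i\varepsilon$ on the second half, and zero elsewhere. At the end of the stage, one half whose gain in that stage is nonnegative stays active.

If $W_i$ is the sum of the signs in stage $i$, the last active coordinate gives

$$\lambda_{\max}(S)\ge\sum_{i=1}^mc_i|W_i|. \tag{3}$$

This martingale moves its large steps to the coordinates that are already ahead. Assumption 2 forbids that, so it needs a different construction.

### 3.3 Tensor martingale

**One stage.** Fix integers $r\ge1$ and $K\ge2$, and put $g=(K+1)r-1$. Let $\mathcal X$ and $\mathcal Y$ have orthonormal bases $e_J$, indexed by the subsets of $\{1,\dots,g\}$ of sizes $r$ and $r-1$ respectively. Then $\dim\mathcal Y=\dim\mathcal X/K$, and

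$$\dim\mathcal X=\binom gr\le(e(K+1))^r\le K^{4r}. \tag{4}$$

Define maps $C_i:\mathcal X\to\mathcal Y$ and a random unit vector $z\in\mathcal X$ by

$$C_ie_J=\frac{\mathbb I(i\in J)}{\sqrt{Kr}}\,e_{J\setminus\{i\}},\qquad z=\binom gr^{-1/2}\sum_{|J|=r}\Big(\prod_{i\in J}\varepsilon_i\Big)e_J.$$

Each $r$-set has $r$ elements, and each $(r-1)$-set misses $Kr$ elements. In particular, every coordinate of $\sum_i\varepsilon_iC_iz$ has square $Kr/\binom gr$. Hence

$$\sum_iC_iC_i^T=I,\qquad\sum_iC_i^TC_i=\frac IK,\qquad\Big\|\sum_i\varepsilon_iC_iz\Big\|^2=r. \tag{5}$$

**Many stages.** Take finitely many such stages, indexed by $l$, with parameters $r_l,K_l$ and weights $u_l>0$. Put

$$\mathcal X_*=\bigotimes_l\mathcal X_l,\qquad\mathcal G_l=\mathcal Y_l\otimes\bigotimes_{j<l}\mathcal X_j,$$

and work on $\mathcal X_*\oplus\bigoplus_l\mathcal G_l$. Run the stages in decreasing order of $l$. At stage $l$, the vectors $z_j$ with $j>l$ are already known. Round $i$ of this stage has increment $\varepsilon_{l,i}(M_{l,i}+M_{l,i}^T)$, where

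$$M_{l,i}=\sqrt{u_l}\,\Big(\bigotimes_{j>l}z_j^T\Big)\otimes C_{l,i}\otimes I\;:\;\mathcal X_*\to\mathcal G_l.$$

These increments are martingale differences. The square of each is $M_{l,i}M_{l,i}^T+M_{l,i}^TM_{l,i}$. Replacing every $z_jz_j^T$ by $I$ bounds this square by a deterministic diagonal matrix. By (5), these bounds sum to

$$u_lI\ \text{ on }\mathcal G_l,\qquad\Big(\sum_l\frac{u_l}{K_l}\Big)I\ \text{ on }\mathcal X_*. \tag{6}$$

Again by (5), the component of $S\bigotimes_jz_j$ in $\mathcal G_l$ has squared norm $r_lu_l$. Since $S$ is block off-diagonal, its spectrum is symmetric. Thus, for every outcome of the signs,

$$\lambda_{\max}(S)=\|S\|\ge\Big(\sum_lr_lu_l\Big)^{1/2}. \tag{7}$$

Every stage stretches the same vector, while spending little variance on the space that contains it.

## 4 Theoretical results

Section 4.1 states the two main theorems. Section 4.2 gives the upper bound behind Theorem 1, and Section 4.3 gives the one behind Theorem 2.

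### 4.1 Two optimal bounds

Let $\|\cdot\|_\star$ be a unitarily invariant norm. Let $\nu(k)$ be its value on a rank-$k$ projection, normalized so that $\nu(1)=1$. Let $\lambda^*$ be the infimum of all $\lambda$ for which (1) always holds when $\|P(\tau)\|_F\le1$ is replaced by $\|P(\tau)\|_\star\le1$.

**Theorem 1.** (The optimal regularization.) *For every such norm, all $d,t\ge1$, and $0<\delta\le1/16$,*

$$\lambda^*\asymp\sqrt{t\sum_{k=1}^{\min\{d,2^t\}}\frac1{k\,\nu(k)^2}}+\sqrt{t\min\Big\{t,\log\frac1\delta\Big\}}.$$

*In particular, a norm defined in all dimensions admits $\lambda=O(\sqrt{t\log(1/\delta)})$ uniformly in $d$ if and only if $\sum_{k\ge1}1/(k\nu(k)^2)<\infty$.*

**Theorem 2.** (The optimal matrix Azuma inequality.)

*(i) Suppose that Assumption 2 holds, or only that $[D^2]\preceq\mathrm{diag}(v)$ almost surely. For an absolute constant $C$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

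$$\|S\|\le C\big(\Lambda+\sqrt{v_1\log(1/\delta)}\big).$$

*(ii) For every $v$, some martingale satisfying Assumption 2 has $\|S\|\ge\Lambda/26$ surely, and $\lambda_{\max}(S)\ge\Lambda/26$ with probability at least $1/2$. For $\delta\le1/16$, another has $\lambda_{\max}(S)\ge\sqrt{v_1\log(1/\delta)}$ with probability greater than $\delta$.*

For diagonal increments under Assumption 2, scalar Azuma and a union bound give

$$\|S\|^2\le2\max_kv_k\log(4k^2/\delta)\le4\Theta^2+2v_1\log(4/\delta)$$

with probability at least $1-\delta$. Section 5 shows that $\Lambda/\Theta$ is unbounded. This union bound therefore fails for general matrix martingales, whatever constants are allowed.

Theorem 2 also determines the regularization in (1) under the hypothesis $P(\tau)^2\preceq V_\tau$. The centered increments then have squares at most $4V_\tau$, so (i) applies. Conversely, take $P(\tau)=\phi^2I-D_\tau/2$ with $D_\tau$ from (ii) and $4t\phi^4\le v_d$. Its square is at most $2\phi^4I+V_\tau/2$, and these bounds sum to at most $\mathrm{diag}(v)$. For $\delta\le1/16$, the smallest $\lambda$ valid for all horizons thus has order $\Lambda+\sqrt{v_1\log(1/\delta)}$.

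### 4.2 Shifted entropies and a pathwise decomposition

**Theorem 3.** (A sharp bound under bounded singular values.) *Under Assumption 1, with probability at least $1-\delta$,*

$$\lambda_{\max}(S)\le\sqrt7\,\Gamma+\sqrt{2v_1\log(1/\delta)}.$$

*For every $\alpha\in(0,1)$, there is a constant $C_\alpha$ such that $\mathbb E\lambda_{\max}(S)\le(\sqrt2+\alpha)\Gamma+C_\alpha\sqrt{v_1}$. Conversely, for every $v$ and all large $t$, some diagonal martingale satisfying Assumption 1 has $\mathbb E\lambda_{\max}(S)\ge(\sqrt2-\alpha)\Gamma-C_\alpha\sqrt{v_1}$.*

The proof bounds $\lambda_{\max}(S)$ by a constant plus a scalar martingale. A density matrix is a positive semidefinite matrix of trace one.

**Lemma 4.** (A pathwise decomposition.) *Let $v_1\ge\dots\ge v_d\ge v_{d+1}=0$ with $v_1>0$, and let $q_1\ge\dots\ge q_d>0$. Put*

$$Q=1+\sum_jq_j,\qquad R=\sum_j(v_j-v_{j+1})\log(1+1/q_j).$$

*There is a continuous map $\rho$ from symmetric matrices to density matrices such that every sequence of symmetric matrices with $s_k(D_\tau)^2\le v_k/t$ satisfies*

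$$\lambda_{\max}(S)\le\sqrt{2QR}+\sum_{\tau=1}^t\mathrm{Tr}\big(\rho(S_{\tau-1})D_\tau\big).$$

### 4.3 Bounds for unbalanced rectangular martingales

The usual bound for a rectangular matrix uses the larger of its row and column variances. The next lemma trades one against the other, and this trade produces the logarithmic mean.

Let $\Omega$ be a deterministic positive definite $n'\times n'$ matrix with $I\preceq\Omega^2\preceq hI$. For $j\ge0$, let $E_j=\Omega\,\mathbb I(\Omega^2\ge2^j)$, defined by spectral calculus. For $B\in\mathbb R^{n\times n'}$, put

$$X(B)=\begin{pmatrix}0&B\Omega\\ \Omega B^T&0\end{pmatrix},\qquad\mathcal Q(B)=32BB^T\oplus4\mathcal T(B^TB),\qquad\mathcal T(M)=\sum_{j\ge0}e^{2^{j-1}}E_jME_j.$$

**Lemma 5.** (An unbalanced variance proxy.) *For every symmetric $A$ and a standard Gaussian $\xi$,*

$$\mathbb E\,\mathrm{Tr}\exp(A+\xi X(B))\le\mathrm{Tr}\exp(A+\mathcal Q(B)/2).$$

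The row block of $\mathcal Q(B)$ does not involve $\Omega$. The whole cost of the weights falls on the columns.

**Lemma 6.** (A weighted rectangular bound.) *Let $h\ge1$ and $n\le e^h$. Let $B_\tau\in\mathbb R^{n\times n'}$ be martingale differences with $[BB^T]\preceq I$ and $[B^TB]\preceq\exp(I-\Omega^2)$ almost surely. Then, with probability at least $1-e^{-h}$,*

$$\Big\|\sum_\tau B_\tau\Omega\Big\|\le50\sqrt h.$$

For example, take row variance $1$ and column variance $1/K$, with $2\le K\le n$. The deviation is then of order at most $\sqrt{\log n/\log K}$, which matches (4) and (5).

## 5 Examples

**Norms.** For the Schatten $p$-norm, $\nu(k)=k^{1/p}$, and the series in Theorem 1 is at most $1+p/2$. The case $p=2$ recovers the order of Kim, Kim and Paik. The much weaker norm $\sum_ks_k/k$ has $\nu(k)=H_k$ and is also dimension-free.

The norm $(\sum_ks_k^2/k)^{1/2}$ has $\nu(k)^2=H_k$ and narrowly fails. At fixed $\delta$ and large $d$, it requires $\lambda^*\asymp\sqrt{t\log\log d}$ when $d\le2^t$. With unrestricted dimension, it requires order $\sqrt{t\log t}$.

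**Variance spectra.** If $\sum_kv_k\le rv_1$ for an integer $r$, then $\Lambda^2\le\Gamma^2\le v_1H_r$. Both upper bounds therefore recover the intrinsic dimension rate.

Now let $v_k=1/H_k$, so that $\Theta=1$. By (8) below,

$$\sum_{k\le n}\frac{L(v_k,v_n)}k\asymp\sum_{k\le n}\frac1{kH_k(1+\log H_n-\log H_k)}.$$

For $k\ge2$, we have $1/(kH_k)\asymp\log H_k-\log H_{k-1}\le1$. The sum over these terms is thus comparable to $\int_0^{\log H_n}ds/(1+s)$. Hence $\Lambda^2\asymp\log\log\log d$ for large $d$.

Every spectrum satisfies $v_k\le\Theta^2/H_k$, and $\Lambda$ is monotone in $v$. Therefore

$$\sup_v\frac\Lambda\Theta\asymp\sqrt{\log\log\log d}.$$

## 6 Conclusion

The Frobenius norm in the lemma of Kim, Kim and Paik can be replaced by exactly those unitarily invariant norms with $\sum_k1/(k\nu(k)^2)<\infty$. Diagonal matrices give the matching examples. Under deterministic matrix bounds, the optimal rate is given by the logarithmic mean, and attaining it requires nondiagonal increments in general.

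## References

- Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Bubeck, S., Cohen, M. B., Lee, J. R., Lee, Y. T. and Mądry, A. (2018). k-server via multiscale entropic regularization. *STOC*.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Ghai, U., Hazan, E. and Singer, Y. (2020). Exponentiated gradient meets gradient descent. *ALT*.
- Hsu, D., Kakade, S. M. and Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.* 17.
- Jiao, Y., Sukochev, F., Wu, L. and Zanin, D. (2021). Distributional inequalities for noncommutative martingales. arXiv:2103.08847.
- Juditsky, A. and Nemirovski, A. (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. Preprint.
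- Kallenberg, O. and Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields* 88.
- Kim, W., Kim, G.-S. and Paik, M. C. (2021). Doubly robust Thompson sampling with linear payoffs. *NeurIPS*.
- Kwon, J. and Perchet, V. (2016). Gains and losses are fundamentally different in regret minimization: the sparse case. *JMLR* 17.
- Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.
- Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11.
- Martinez-Taboada, D. and Ramdas, A. (2026). Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
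- Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- Tropp, J. A. (2011). User-friendly tail bounds for matrix martingales. Caltech technical report.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
- Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.

## A Technical lemmas

**Lemma 7.** (Lieb, 1973; Bhatia, 1997.) *The following hold for symmetric matrices.*

*(a) For $s\in[0,1]$, the map $\varrho\mapsto\mathrm{Tr}(\varrho^sX\varrho^{1-s}X)$ is concave on positive definite matrices.*

*(b) For smooth $f$, in an eigenbasis of $M$ with eigenvalues $\mu_i$,*

$$\frac{d^2}{dx^2}\mathrm{Tr}f(M+xB)\Big|_{x=0}=\sum_{i,k}\frac{f'(\mu_i)-f'(\mu_k)}{\mu_i-\mu_k}B_{ik}^2,$$

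*where the quotient is $f''(\mu_i)$ if $\mu_i=\mu_k$.*

*(c) The map $\mathrm{Tr}\exp$ is convex and monotone for $\preceq$.*

*(d) We have $|\mathrm{Tr}(BD)|\le\sum_ks_k(B)s_k(D)$. Every unitarily invariant norm is nondecreasing in the singular values.*

The logarithmic mean $L(x,y)=\int_0^1x^sy^{1-s}ds$ increases in each argument and lies between $\min\{x,y\}$ and $(x+y)/2$. For $x\ge y$ and $w=\log(x/y)$,

$$\frac x{1+w}\le L(x,y)\le x\min\Big\{1,\frac1w\Big\}. \tag{8}$$

The left inequality is equivalent to $1+w\le e^w$. We also use

$$\sum_{2^i<k\le2^{i+1}}\frac1k\ge\frac12,\qquad\sum_{2^i\le k<2^{i+1}}\frac1k\le1. \tag{9}$$

**Lemma 8.** *Let $W_i$ be a sum of $t_i$ signs, and let $c_i\ge0$. Put $Z=\sum_ic_i|W_i|$ and $\Sigma=\sum_ic_i\sqrt{t_i}$. Then $\mathbb P(Z\ge\Sigma/7)\ge3/16$.*

*Proof.* Since $\mathbb EW_i^4\le3t_i^2$, Hölder's inequality gives $\mathbb E|W_i|\ge\sqrt{t_i/3}$. Thus $\mathbb EZ\ge\Sigma/\sqrt3$, while Minkowski's inequality gives $\mathbb EZ^2\le\Sigma^2$. Apply the Paley–Zygmund inequality at level $\mathbb EZ/4$. ∎

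## B Proof of Theorem 1

Put $n=\min\{d,2^t\}$ and $\sigma^2=\sum_{k\le n}1/(k\nu(k)^2)$.

**Upper bound.** Let $D_\tau=\mathbb E[P(\tau)\mid\mathcal F_{\tau-1}]-P(\tau)$. The event in (1) holds whenever $\lambda\ge\lambda_{\max}(S)$. Since $\|D_\tau\|_\star\le2$, Lemma 7(d) gives $s_k(D_\tau)\le2/\nu(k)$.

Form $D'_\tau$ by replacing each eigenvalue $x$ of $D_\tau$ with $\mathrm{sign}(x)(|x|-2/\nu(n))_+$. Then $D_\tau'$ has rank at most $n$, and $\|D_\tau-D'_\tau\|\le2/\nu(n)$.

Apply Lemma 4 to the $D'_\tau$, with $v_k=4t\,\mathbb I(k\le n)/\nu(k)^2$ and the weights in (11) below. This gives predictable density matrices $\rho_\tau$ with

$$\lambda_{\max}(S)\le2\sigma\sqrt{7t}+\frac{4t}{\nu(n)}+\sum_\tau\mathrm{Tr}(\rho_\tau D_\tau).$$

If $n=d$, we apply the lemma to the $D_\tau$ directly, and the middle term is absent. Otherwise $n=2^t$, and (9) gives $\sigma^2\ge t/(2\nu(n)^2)$. The middle term is then at most $4\sigma\sqrt{2t}$.

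The last sum is a martingale with increments bounded by $2$. It is always at most $2t$. By Azuma's inequality, it is at most $2\sqrt{2t\log(1/\delta)}$ with probability at least $1-\delta$.

**Lower bound.** Given martingale differences with $\|D_\tau\|_\star\le1$, set

$$\phi^2=\frac1{2\nu(d)},\qquad P(\tau)=\phi^2I-D_\tau/2.$$

This sequence is admissible, and the event in (1) is $\{\lambda_{\max}(S)\le2\lambda\}$. Hence $\mathbb P(\lambda_{\max}(S)\ge x)>\delta$ implies $\lambda^*\ge x/2$. Unused rounds below have zero increments.

First let $j=\min\{t,\lfloor\log_{16}(1/\delta)\rfloor\}\ge1$. Use $D_\tau=\varepsilon_\tau e_1e_1^T$ for $j$ blocks of $\lfloor t/j\rfloor$ rounds. By Lemma 8 and symmetry, each block gains at least $\sqrt{\lfloor t/j\rfloor}/7$ with probability at least $3/32$. Since $(3/32)^j>\delta$, we obtain $\lambda^*\ge\sqrt{tj/2}/14$.

Next let $m=\lfloor\log_2n\rfloor\le t$, $c_i=1/\nu(2^i)$ and $A=\sum_{i=1}^mc_i^2$. Every increment of the elimination martingale has $\|D_\tau\|_\star=1$. If $m\ge1$, consider the two schedules $t_i=\lfloor tc_i^2/A\rfloor$ and $t_i=1$. Both use at most $t$ rounds. Since $\sqrt x\le\sqrt{\lfloor x\rfloor}+1$, one of them has $\sum_ic_i\sqrt{t_i}\ge\sqrt{tA}/2$. By (3) and Lemma 8, $\lambda^*\ge\sqrt{tA}/28$.

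Finally, (9) gives $\sigma^2\le1+A\le j+A$. The two lower bounds together prove the claim. ∎

## C Proof of Theorem 2

### C.1 Upper bound

Put $h_0=\lceil\log(2/\delta)\rceil$, $h_l=2^lh_0$, $n_l=2^{h_l}$ and $n_{-1}=0$. Consider the nonempty blocks $I_l=\{k\le d:n_{l-1}<k\le n_l\}$, with coordinate projections $\Pi_l$. Write $\Pi_{\ge l}=\sum_{m\ge l}\Pi_m$.

Set $u_0=v_1$ and $u_l=v_{n_{l-1}}$ for $l\ge1$, so that $\mathrm{diag}(v)\preceq\sum_lu_l\Pi_l$. For $m\ge l$, let

$$\omega_{lm}=\min\{h_l,\;1+\log(u_l/u_m)\}.$$

Fix $l$. Regard $B_\tau=u_l^{-1/2}\Pi_lD_\tau\Pi_{\ge l}$ as a rectangular matrix with at most $e^{h_l}$ rows. On its column space, take $\Omega^2=\sum_{m\ge l}\omega_{lm}\Pi_m$. Since $D\Pi D\preceq D^2$ for every orthogonal projection $\Pi$,

$$[BB^T]\preceq I,\qquad[B^TB]\preceq\sum_{m\ge l}\frac{u_m}{u_l}\Pi_m\preceq\exp(I-\Omega^2).$$

Lemma 6 therefore applies with $h=h_l$. Its conclusions hold for all $l$ outside an event of probability at most $\sum_le^{-h_l}\le2e^{-h_0}\le\delta$.

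Let $U=\sum_l\Pi_lS\Pi_{\ge l}$. Outside that event, every vector $x$ satisfies

$$\|Ux\|^2=\sum_l\|\Pi_lS\Pi_{\ge l}x\|^2\le2500\sum_m\|\Pi_mx\|^2\sum_{l\le m}\frac{h_lu_l}{\omega_{lm}}. \tag{10}$$

By (8), the inner sum is at most

$$h_0v_1+\sum_{l=1}^mh_lL(u_l,u_m)+\sum_{l=1}^mu_l.$$

For $1\le l\le m$ and $k\in I_{l-1}$, we have $v_k\ge u_l$. Also $\sum_{k\in I_{l-1}}1/k\ge h_l/8$ by (9). Hence

$$\sum_{l=1}^mh_lL(u_l,u_m)\le8\sum_{k\le n_{m-1}}\frac{L(v_k,v_{n_{m-1}})}k\le8\Lambda^2.$$

The last term on the left shows that $u_m\le8\Lambda^22^{-m}$ for every $m\ge1$. Thus $\sum_{l\ge1}u_l\le8\Lambda^2$, and (10) gives $\|U\|^2\le2500(h_0v_1+16\Lambda^2)$.

Finally, $S=U+U^T-\sum_l\Pi_lU\Pi_l$, so $\|S\|\le3\|U\|$. Part (i) follows from $h_0\le2+\log(1/\delta)$ and $v_1\le\Lambda^2$.

### C.2 Lower bound

**The confidence term.** Take $j=\lceil\log_2(1/\delta)\rceil-1$, which is at least $\log(1/\delta)$ for $\delta\le1/16$. Use $D_\tau=\sqrt{v_1/j}\,\varepsilon_\tau e_1e_1^T$ for $j$ rounds. Then $\lambda_{\max}(S)=\sqrt{jv_1}$ with probability $2^{-j}>\delta$.

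**A diagonal example attaining $\Theta$.** Let $n$ attain the maximum defining $\Theta$. Put $j=\lfloor\log_2n\rfloor+1$, so that $j\ge H_n$. Index the first $2^{j-1}\le n$ coordinates by the patterns $b\in\{\pm1\}^j$ with $b_1=1$.

For $\tau\le j$, let $D_\tau$ have diagonal entry $\sqrt{v_n/j}\,\varepsilon_\tau b_\tau$ at coordinate $b$, and zeros elsewhere. Assumption 2 holds, and $\|S\|=\sqrt{jv_n}\ge\Theta$ surely. When $\varepsilon_1=1$, this value is $\lambda_{\max}(S)$.

**Parameters of the tensor martingale.** Now let $n$ attain the maximum defining $\Lambda$. If $n=1$, then $\Lambda\le\Theta$ and we are done. Otherwise, put $N_l=2^{2^l}$, choose $m$ with $N_m\le n<N_{m+1}$, and set $u_l=v_{N_l}$ for $0\le l\le m$. For $l<m$, let

$$K_l=\Big\lceil2^{m-l}\frac{u_l}{v_n}\Big\rceil,\qquad r_l=\Big\lfloor\frac{2^{l-4}}{\log_2K_l}\Big\rfloor.$$

Use the stages with $r_l\ge1$. By (4), $\log_2\dim\mathcal X_l\le2^{l-2}$. Hence $\dim\mathcal G_l\le N_{l-1}$ and $\dim\mathcal X_*\le N_{m-1}$.

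Since $N_l-N_{l-1}\ge N_{l-1}$, we can place $\mathcal G_l$ in the coordinates $(N_{l-1},N_l]$, where $v_k\ge u_l$. We place $\mathcal X_*$ in $(N_{m-1},N_m]$, where $v_k\ge v_n$. We also have

$$\sum_{l<m}u_l/K_l\le v_n\sum_{l<m}2^{l-m}\le v_n.$$

By (6), Assumption 2 holds. By (7), $\lambda_{\max}(S)\ge\sqrt G$ surely, where $G=\sum_{l<m}r_lu_l$. If no stage is used, then $G=0$ and we take $S=0$.

**Comparison with $\Lambda$.** By (9),

$$\Lambda^2\le v_1+\sum_{l=0}^m2^lL(u_l,v_n),\qquad2^lu_l\le2\Theta^2.$$

In particular, $\sum_lu_l\le4\Theta^2$. Put $x_l=u_l/v_n$, and split the sum into three parts.

- The term $l=m$ is at most $2\Theta^2$.
- The terms with $l<m$ and $x_l\le2^{(m-l)/2}$ sum to at most $2^mv_n\sum_{i\ge1}2^{-i/2}\le5\Theta^2$.
- Every other term has $2\le2^{m-l}<x_l^2$. Hence $K_l\le x_l^5$ and $\log_2K_l\le8\log x_l$. By (8), the term is at most $2^lu_l/\log x_l\le128(r_l+1)u_l$.

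It follows that $\Lambda^2\le520\Theta^2+128G$. Thus $\max\{\Theta,\sqrt G\}\ge\Lambda/26$, and one of the two examples proves (ii). ∎

## D Proof of Theorem 3

The sum in Lemma 4 is a martingale with increments bounded by $\sqrt{v_1/t}$. It has mean zero and is at most $\sqrt{2v_1\log(1/\delta)}$ with probability at least $1-\delta$.

Summation by parts gives $\sum_j(v_j-v_{j+1})H_j=\Gamma^2$. Since $\log(j+1)\le H_j$,

$$q_j=\frac1{j(j+2)}\quad\text{gives}\quad Q\le\frac74,\quad R\le2\Gamma^2,\quad\sqrt{2QR}\le\sqrt7\,\Gamma. \tag{11}$$

This proves the first claim. For $\beta\in(0,1)$, the weights $q_j=\beta^2j^{-1-\beta}$ give

$$Q\le1+2\beta,\qquad R\le(1+\beta)\Gamma^2+v_1\log(2/\beta^2).$$

Taking $\beta$ small proves the second claim.

For the converse, fix an integer $g\ge2$. Put $m=\lfloor\log_gd\rfloor$ and $A=\sum_{i=1}^mv_{g^i}$. Grouping the indices between successive powers of $g$ gives

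$$\Gamma^2\le v_1H_g+A\log g.$$

If $m=0$, the zero martingale suffices. Otherwise, modify the elimination martingale as follows. Stage $i$ splits $g^i$ active coordinates into $g$ equal groups. Each group follows its own independent walk with steps $\pm\sqrt{v_{g^i}/t}$ for $\lfloor tv_{g^i}/A\rfloor$ rounds. The group with the largest gain stays active.

Let $\mu_g$ be the expected maximum of $g$ independent standard Gaussians. By the central limit theorem and bounded second moments, the expected value of the last active coordinate tends to $\mu_g\sqrt A$ as $t\to\infty$. Since $\mu_g/\sqrt{\log g}\to\sqrt2$, a large $g$ depending only on $\alpha$ proves the claim. ∎

## E Proof of Lemma 4

Let $\eta_q(p)=(p+q)\log(1+p/q)-p$. This function is convex and nonnegative on $[0,1]$, with $\eta_q(0)=0$ and $\eta_q(1)\le\log(1+1/q)$. Hence

$$\Psi(\rho)=\sum_j(v_j-v_{j+1})\,\mathrm{Tr}\,\eta_{q_j}(\rho)$$

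satisfies $0\le\Psi\le R$ on density matrices.

We first bound the Hessian of $\Psi$ from below. Let $\rho$ have eigenvalues $p_i$. By Lemma 7(b) and $L(x,y)\le(x+y)/2$, all symmetric $B$ and $Y$ satisfy

$$\nabla^2\mathrm{Tr}\,\eta_q(\rho)[B,B]=\sum_{i,k}\frac{B_{ik}^2}{L(p_i+q,p_k+q)}\ge2\mathrm{Tr}(BY)-\mathrm{Tr}\big((\rho+qI)Y^2\big).$$

Write $B=\sum_kb_kx_kx_k^T$ with orthonormal $x_k$ and $|b_1|\ge\dots\ge|b_d|$. Put $w_k=x_k^T\rho x_k$, so that $\sum_kw_k=1$. The choice $Y=\sum_kb_k(w_k+q)^{-1}x_kx_k^T$ makes the right side equal to $\sum_kb_k^2/(w_k+q)$.

Sum over $q=q_j$ with weights $v_j-v_{j+1}$. For each $k$, keep only the terms $j\ge k$, for which $q_j\le q_k$. Cauchy–Schwarz and Lemma 7(d) then give

$$\nabla^2\Psi(\rho)[B,B]\ge\sum_k\frac{v_kb_k^2}{w_k+q_k}\ge\frac{(\sum_k\sqrt{v_k}|b_k|)^2}Q\ge\frac tQ\big(\mathrm{Tr}(BD_\tau)\big)^2. \tag{12}$$

Let $\theta=\sqrt{2R/Q}$, and define $\Phi(M)=\max_\rho\{\mathrm{Tr}(\rho M)-\Psi(\rho)/\theta\}$ over density matrices. Since $\Psi$ is strictly convex, the maximizer $\rho(M)$ is unique and continuous in $M$.

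For any density matrix $\rho'$, put $y=\mathrm{Tr}((\rho'-\rho(M))D_\tau)$. First-order optimality, Taylor's theorem and (12) give

$$\mathrm{Tr}\big(\rho'(M+D_\tau)\big)-\frac{\Psi(\rho')}\theta\le\Phi(M)+\mathrm{Tr}(\rho(M)D_\tau)+y-\frac{ty^2}{2\theta Q}.$$

The last two terms sum to at most $\theta Q/(2t)$. Maximize over $\rho'$, take $M=S_{\tau-1}$, and sum over $\tau$. The lemma follows from $\Phi(0)\le0$ and $\Phi(S)\ge\lambda_{\max}(S)-R/\theta$. ∎

## F Proof of Lemma 5

Write $X=X(B)$, $\mathcal Q=\mathcal Q(B)$ and $\mathcal K(\varrho)=\int_0^1\mathrm{Tr}(\varrho^sX\varrho^{1-s}X)\,ds$. We first show that

$$\mathcal K(\varrho)\le\mathrm{Tr}(\varrho\mathcal Q)\quad\text{for all }\varrho\succ0. \tag{13}$$

Let $J=I\oplus(-I)$. Since $JXJ=-X$, we have $\mathcal K(J\varrho J)=\mathcal K(\varrho)$. The average of $\varrho$ and $J\varrho J$ is the block diagonal part $\varrho_1\oplus\varrho_2$ of $\varrho$. By Lemma 7(a),

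$$\mathcal K(\varrho)\le\mathcal K(\varrho_1\oplus\varrho_2)=2\sum_{i,k}L(p_i,p'_k)(B\Omega)_{ik}^2.$$

Here $p_i$ and $p'_k$ are the eigenvalues of $\varrho_1$ and $\varrho_2$, and entries are taken in their eigenbases.

Put $F_j=\Omega-E_j$, so that $F_0=0$. For each pair $(i,k)$, take the smallest $j\ge0$ with $\log(p_i/p'_k)\le2^{j-1}$. Then $L(p_i,p'_k)\le e^{2^{j-1}}p'_k$. If $j\ge1$, then (8) also gives $L(p_i,p'_k)\le2^{2-j}p_i$. In both cases,

$$L(p_i,p'_k)(B\Omega)_{ik}^2\le2^{3-j}p_i(BF_j)_{ik}^2+2e^{2^{j-1}}p'_k(BE_j)_{ik}^2.$$

Bound the right side by its sum over all $j\ge0$, and then sum over $i$ and $k$. Since $x\sum_{j:2^j>x}2^{-j}\le2$, we have $\sum_j2^{-j}F_j^2\preceq2I$. Therefore

$$\mathcal K(\varrho)\le32\,\mathrm{Tr}(\varrho_1BB^T)+4\,\mathrm{Tr}\big(\varrho_2\mathcal T(B^TB)\big),$$

which is (13).

Now let $\varrho_s=\exp(A+\sqrt s\,\xi X+(1-s)\mathcal Q/2)$. For $0<s<1$, Gaussian integration by parts and Lemma 7(b) give

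$$\frac d{ds}\mathbb E\,\mathrm{Tr}\varrho_s=\tfrac12\,\mathbb E\big[\mathcal K(\varrho_s)-\mathrm{Tr}(\varrho_s\mathcal Q)\big]\le0.$$

Comparing $s=1$ with $s=0$ proves the lemma. ∎

## G Proof of Lemma 6

We first show that every bounded centered random matrix $B$ satisfies

$$\mathbb E\,\mathrm{Tr}\exp\Big(A+X(B)-\frac\pi2\big(\mathcal Q(B)+\mathbb E\mathcal Q(B)\big)\Big)\le\mathrm{Tr}\,e^A. \tag{14}$$

Let $B'$ be an independent copy of $B$, and put $A'=A-\frac\pi2(\mathcal Q(B)+\mathcal Q(B'))$. By Jensen's inequality and exchangeability, the left side is at most

$$\mathbb E\,\mathrm{Tr}\exp(A'+\varepsilon X(B-B')).$$

Realize $\varepsilon$ as the sign of an independent standard Gaussian $\xi$. Then $\varepsilon=\mathbb E[\sqrt{\pi/2}\,\xi\mid\varepsilon]$. Jensen's inequality and Lemma 5 bound the last display by

$$\mathbb E\,\mathrm{Tr}\exp\Big(A'+\frac\pi4\mathcal Q(B-B')\Big).$$

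The parallelogram identity gives $\mathcal Q(B-B')\preceq2\mathcal Q(B)+2\mathcal Q(B')$. The exponent is therefore at most $A$, and Lemma 7(c) proves (14).

Let $\pi\theta^2=h/16$ with $\theta>0$, and put

$$W=32[BB^T]\oplus4\mathcal T([B^TB]),\qquad Y=\theta X\Big(\sum_\tau B_\tau\Big)-\pi\theta^2W.$$

Applying (14) conditionally to each $\theta B_\tau$ gives $\mathbb E\,\mathrm{Tr}\,e^Y\le\mathrm{Tr}\,I$.

Next we bound $W$. For $x\ge1$, at most $x$ integers $j\ge0$ satisfy $2^j\le x$. Hence

$$x\sum_{j:2^j\le x}e^{2^{j-1}}\le x^2e^{x/2}\le2.2\,e^x.$$

It follows that $\mathcal T(\exp(I-\Omega^2))\preceq6I$, and that $\mathrm{Tr}\,\mathcal T(M)\le2.2\,e^h\,\mathrm{Tr}M$ for $M\succeq0$. The map $\mathcal T$ preserves $\preceq$, and $\mathrm{Tr}[B^TB]=\mathrm{Tr}[BB^T]\le e^h$. Therefore

$$W\preceq32I,\qquad\mathrm{Tr}\,W\le32e^{2h}.$$

Since $X(\cdot)$ has trace zero,

$$\mathbb E\,\mathrm{Tr}(e^Y-I-Y)\le\pi\theta^2\,\mathbb E\,\mathrm{Tr}\,W\le2he^{2h}.$$

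The function $e^y-1-y$ is nonnegative, and it increases for $y\ge0$. By Markov's inequality,

$$\mathbb P(\lambda_{\max}(Y)\ge5h)\le\frac{2he^{2h}}{e^{5h}-1-5h}\le4he^{-3h}\le e^{-h}.$$

Outside this event, $\theta\|\sum_\tau B_\tau\Omega\|\le5h+32\pi\theta^2=7h$. Thus $\|\sum_\tau B_\tau\Omega\|\le28\sqrt{\pi h}\le50\sqrt h$. ∎

## H Limitations

1. Our results concern the concentration lemma of Kim, Kim and Paik. We do not use their regret theorem, and we claim no new bandit regret bound.
2. Their lemma allows indefinite summands, and our lower bounds for (1) use this freedom. For $0\preceq P(\tau)\preceq I$, the adapted Chernoff bound of Tropp (2011) gives $\lambda=\sqrt{2\phi^2t\log(d/\delta)}$, which can be smaller. Our lower bound in Theorem 1 does hold for positive semidefinite summands under the stronger conclusion $\sum_\tau P(\tau)+\lambda I\succeq\sum_\tau\mathbb E[P(\tau)\mid\mathcal F_{\tau-1}]$. To see this, take $P(\tau)=(|D_\tau|-D_\tau)/2$.
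3. Theorem 2 is optimal over all horizons and all sequences $V_\tau$ with the given bound on their sum. We do not determine the rate when all $V_\tau$ are equal, and we have not optimized its constants.
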